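# Two Shells and Their Price: designing macroscopic learning curves with pair couplings

Claude

*Autonomous unpublished manuscript*

Chernowitz [1] describes a Bayesian learner of a Boolean map by its leverage, the expected predictive entropy cleared per expected bit of surprisal. That paper obtains every nonincreasing entropy profile in the thermodynamic limit from mixtures of Reed–Muller codes. Its Section 6.3 then asks whether a prescribed curve can be built from correlators, one *shell* at a time, where shell $r$ holds the correlators of $r$ answers. Knowledge that surfaces late is expected to sit in deep shells, and the stated obstacle is completing the shells not yet chosen.

Here we choose only two shells and complete the rest by maximum entropy, which gives an Ising model on the answers. For one-bit answers and large tables, this approximates every received-entropy curve to any accuracy $\varepsilon$ per question. We also find the price. Couplings of size $2^{O(1/\varepsilon)}$ suffice for every curve, and a step profile needs size $2^{\Omega(1/\varepsilon)}$.

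The argument rests on three ideas:

1. One precise linear constraint on the answers removes many bits of entropy, yet reveals few of them early in the run.
2. Each further bit of precision multiplies the couplings by a constant.
3. No other arrangement of pair couplings does better, up to the constant in the exponent.

## Summary of results

**1. Setup.** There are $Q=2^n$ questions with one-bit answers, written as spins $\sigma_q=\pm1$. The truth is drawn from the prior, and questions arrive in uniformly random order. Let $G_\ell$ be the entropy in bits of the answers to $\ell$ questions, averaged over the asked set, and put $\gamma_\ell=G_{\ell+1}-G_\ell$. A **pairwise prior** and its **strength** are

$$
p(\sigma)\propto\exp\Big(\sum_q h_q\sigma_q+\sum_{q<q'}J_{qq'}\sigma_q\sigma_{q'}\Big),
\qquad B=\frac{\|J\|_{\rm F}}{\sqrt Q},
$$

where $J$ is symmetric with zero diagonal and $\|\cdot\|_{\rm F}$ is the Frobenius norm. A target profile is $1-F$, for a CDF $F$ on $[0,1]$. The **error** of a prior is

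$$
\max_{0\le\ell\le Q}\Big|\frac{G_\ell}{Q}-g\Big(\frac\ell Q\Big)\Big|,
\qquad g(t)=\int_0^t\big(1-F(x)\big)\,dx .
$$

**2. Two shells approximate every curve.**

> **Theorem 1.** Let $b\ge1$ be an integer and $Q\ge2b^3$. For every $F$ there is a pairwise prior with $h=0$, strength at most $6\cdot4^b$, and error at most $23/b$.

**3. Late deductions leak early.** The lower bound assumes nothing about the fields, the interaction graph or the rank of $J$.

> **Theorem 2.** Take any pairwise prior of strength $B$, an integer $1\le k<Q/2$, and $0<\varepsilon\le\frac12$. If $1-\gamma_{2k}\le\varepsilon$, then
> $$
> 1-\gamma_{Q-k}\le28\Big(\frac Qk\Big)^{3}\varepsilon\,\log_2\frac{1+B}{\varepsilon}.
> $$

**4. The two bounds meet.**

> **Theorem 3.** There are absolute constants $c_1,c_2,\varepsilon_0>0$ with the following property. Let $19/Q\le\varepsilon\le\varepsilon_0$, and let $B_*$ be the infimum of the strengths of pairwise priors with error at most $\varepsilon$ for the target $g(t)=\min(t,\frac12)$. Then
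> $$
> 2^{c_1/\varepsilon}\le B_*\le2^{c_2/\varepsilon}.
> $$

**5. The thermodynamic limit.** Every leverage curve $L_F$ of [1] with $F(0)<1$ is attained by pairwise priors in the limit, at continuity points of $F$ in $(0,1)$. Their strength may diverge arbitrarily slowly. It cannot stay bounded for a step inside $(0,1)$, or for the family $F(t)=t^r$ of [1] with $r\ge4$.

## 1. A thought experiment

Suppose the learner believes that the answers nearly balance.

> **Example 1.** Take four questions and $p(\sigma)\propto e^{-\lambda(\sigma_1+\sigma_2+\sigma_3+\sigma_4)^2}$. As $\lambda\to\infty$, the prior becomes uniform on the six balanced truth tables, and
> $$
> (\gamma_0,\gamma_1,\gamma_2,\gamma_3)=\big(1,\ 0.918,\ \tfrac23,\ 0\big).
> $$
> Every pair correlator is $-\frac13$. The four-spin correlator equals $1$, although the energy has no four-spin term. The completion has supplied a parity check.

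Now give many answers irregular real weights $v_q$, and require $\sum_q v_q\sigma_q$ to vanish to high precision. Early in the run, the unasked questions can cancel the partial sum in very many ways, so the learner predicts almost nothing. Later, only one completion cancels it accurately enough, and everything is deduced.

This is the energy of number partitioning, whose resemblance to a random energy model was observed by Mertens [2]. Section 5 shows that one such square can keep $G_\ell$ within 19 bits of $\min(\ell,Q/2)$, at every $\ell$ and every size. Its couplings are exponential in $Q$. The question is whether a better design could avoid them.

## 2. The general case

We use two facts from [1]. The increment $\gamma_\ell$ is the mean conditional entropy of a fresh answer after $\ell$ others, so $1\ge\gamma_0\ge\dots\ge\gamma_{Q-1}\ge0$. The aggregate leverage is

$$
\mathcal L_\ell=\frac{QG_1-(Q-\ell)\gamma_\ell}{G_\ell}.\tag{1}
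$$

A pairwise prior $p$ is the maximum-entropy completion of its first two shells. Indeed, if $p'$ has the same means and pair correlators, then $\log p$ has the same expectation under both, so $H(p)-H(p')=D(p'\Vert p)\ge0$. When $h=0$, flipping all spins preserves $p$, and hence $G_1=1$.

The attainable curves are understood when the prior is unrestricted. Chen, He, Jiang and Wang [3] characterize the closure of the set of average entropy sequences over arbitrary alphabets. The binary limit in [1] rests on the Reed–Muller capacity theorem [4].

For restricted priors, the closest lower bound I know is that of Sason and Urbanke [5]. A linear code within $\varepsilon$ of capacity needs parity-check density of order at least $\log(1/\varepsilon)$. Theorem 3 answers the corresponding question for Ising models, with coupling strength as the resource.

Pairwise models have been studied for their extrapolation from small subsystems [6], and for the entropies compatible with given pair correlations [7]. The mutual information bounds of [8] detect an interaction from a few spins, but deteriorate exponentially with the couplings. Theorem 2 uses a fraction of all the spins and loses only a logarithm.

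Besides textbook inequalities [9], we need the **I-MMSE formula** of Guo, Shamai and Verdú [10]. If a random vector $z$ takes finitely many values and $\xi$ is an independent standard Gaussian vector, then, in nats,

$$
\frac{d}{d\lambda}I\big(z;\sqrt\lambda z+\xi\big)
=\tfrac12\,\mathbb E\big|z-\mathbb E[z\mid\sqrt\lambda z+\xi]\big|^2 .\tag{2}
$$

We write $h_2$ for the binary entropy in bits, and use $h_2(x)\le2\sqrt x$.

## 3. Building a curve from two shells

### 3.1 One block

We take the posterior of a random linear measurement problem and hand it to the learner as a prior. The recovery threshold of such problems is well studied; see Reeves, Xu and Zadik [11]. Here we need a finite estimate that holds at every subset size.

**Lemma 1.** *Let $1\le k\le j\le r$ be integers, and put $b=j/k$ and $K=r-j$. There are $V\in\mathbb R^{k\times r}$ and $y\in\mathbb R^k$ with*

$$
\|V\|_{\rm F}^2+|y|^2\le6\cdot4^b\,r/b
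$$

*such that the mean block entropies $H_i$ of $\pi(x)\propto e^{-|Vx-y|^2/2}$ on $\{\pm1\}^r$ satisfy*

$$
|H_i-\min(i,K)|\le16k+k\log_2(2r/j)\qquad(0\le i\le r).
$$

*Proof.* Give $V$ independent $N(0,\beta)$ entries, where $\beta=4^b/j$. Draw $x$ uniformly and set $y=Vx+\xi$, with $\xi$ standard Gaussian. Then $\pi$ is the law of $x$ given $(V,y)$.

Both $H_i$ and $i-H_i$ are nonnegative and nondecreasing. So every $|H_i-\min(i,K)|$ is at most the nonnegative quantity

$$
Z=(K-H_K)+(H_r-H_K)=(r-H_r-j)+2(H_r-H_K).
$$

We bound the means of the last two brackets.

Each coordinate of $y$ has variance $1+\beta r\le2\beta r$. Therefore

$$
r-\mathbb EH_r=I(x;y\mid V)\le\frac k2\log_2(2\beta r)=j+\frac k2\log_2\frac{2r}j .
$$

Next, $\mathbb E[H_r-H_K]$ is the entropy of $j$ spins given $V$, $y$ and the other $K$ spins. Summing over the candidates $\tilde x$ that agree with $x$ on those $K$ spins,

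$$
\begin{aligned}
\mathbb E[H_r-H_K]
&=\mathbb E\log_2\sum_{\tilde x}\exp\Big(\tfrac12|\xi|^2-\tfrac12|\xi+V(x-\tilde x)|^2\Big)\\
&\le\frac k2\log_2e+\log_2\sum_{i=0}^j\binom ji(2+4\beta i)^{-k/2}.
\end{aligned}
$$

The second line is Jensen's inequality. At Hamming distance $i$, the coordinates of $\xi+V(x-\tilde x)$ are independent Gaussians of variance $1+4\beta i$.

For $i\ge1$ we have $(2+4\beta i)^{-k/2}\le2^{-j}\big(j/(4i)\big)^{k/2}$. Split the sum into three ranges.

- The terms with $i\le j/(4b^2)$ contribute at most $2^{jh_2(1/(4b^2))}\le2^k$.
- Those with $j/(4b^2)<i\le j/4$ contribute at most $b^ke^{-j/8}=(be^{-b/8})^k\le3^k$, by Hoeffding's inequality.
- Those with $i>j/4$ contribute at most $1$.

The total is at most $6^k$, so $\mathbb E[H_r-H_K]\le4k$. Hence $\mathbb EZ\le8k+\frac k2\log_2(2r/j)$.

Finally, $\mathbb E[\|V\|_{\rm F}^2+|y|^2]=2\beta kr+k\le3\cdot4^br/b$. By Markov's inequality, each of these two variables exceeds twice the bound on its mean with probability less than $\frac12$. Some $(V,y)$ therefore meets both requirements. ∎

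### 3.2 Removing the fields

We add a ghost spin, a standard device due to Griffiths [12]. Draw $x\sim\pi$ and an independent fair sign $\sigma_0$, and put $\sigma=\sigma_0x$. The law of these $r+1$ answers is proportional to $e^{-|V\sigma-y\sigma_0|^2/2}$.

This law has no fields. Its coupling matrix is the off-diagonal part of $-\Omega^{\mathsf T}\Omega$, where $\Omega=[V,-y]$. Thus

$$
\|J\|_{\rm F}\le\|\Omega\|_{\rm F}^2\le6\cdot4^b\,r/b.\tag{3}
$$

If $\mathcal S$ is a set of questions in the block and $\mathcal S'=\mathcal S\setminus\{0\}$, then

$$
H(x_{\mathcal S'})\le H(\sigma_{\mathcal S})\le H(x_{\mathcal S'})+1.\tag{4}
$$

The first inequality follows by conditioning on $\sigma_0$. The second holds because $(x_{\mathcal S'},\sigma_0)$ determines $\sigma_{\mathcal S}$.

### 3.3 Tiling the table

*Proof of Theorem 1.* Set $r=b^2$. For $k=1,\dots,b$, Lemma 1 with $j=kb$ gives a block of rate $R=K/r=1-k/b$ with

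$$
|H_i-\min(i,Rr)|\le18b,\qquad\|J\|_{\rm F}\le6b\,4^b .
$$

For rate $R=1$, use independent fair spins.

Divide the questions into $T=\lfloor Q/(r+1)\rfloor\ge b$ independent blocks of size $r+1$. At most $r$ questions remain, and these receive independent fair answers. Give block $a$ the rate $R_a$ obtained by rounding the quantile $F^{-1}(a/T)$ up to a multiple of $1/b$. The strength satisfies $B^2\le T(6b\,4^b)^2/Q\le(6\cdot4^b)^2$.

Fix $t=\ell/Q$. The number of asked non-ghost questions in a block is hypergeometric, with mean $tr$ and standard deviation at most $b/2$. Together with (4), this shows that block $a$ contributes $(r+1)\min(t,R_a)$ to $G_\ell$, up to an error of $18b+b/2+1\le20b$.

The target is $g(t)=\int_0^1\min(t,F^{-1}(u))\,du$. Its integrand is monotone with values in $[0,1]$, so

$$
\Big|\frac1T\sum_a\min(t,R_a)-g(t)\Big|\le\frac1T+\frac1b\le\frac2b .
$$

Adding the errors gives $|G_\ell-Qg(t)|\le20bT+2Q/b+r\le23Q/b$. ∎

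## 4. The price of late deductions

We now prove Theorem 2, and keep its hypotheses throughout. Mutual informations in this section are in nats, while $G_\ell$ and $\gamma_\ell$ remain in bits.

Cut the table at a set $\mathcal S$ of $k$ questions. Let $X$ be their answers and $Y$ the other $d=Q-k$ answers. Put

$$
c=k/d\le1,\qquad z(x)=J_{\mathcal S^c,\mathcal S}\,x .
$$

Then $\ln p(x,y)$ equals $\langle z(x),y\rangle$ plus a function of $x$ plus a function of $y$.

We bound $I(X;Y)$ by revealing $z(X)$ at increasing precision through Gaussian noise. Such decompositions are due to Eldan [13], with an information-theoretic account in [14], and their cost is a log-determinant. Related estimates for entropic optimal transport pay the ambient dimension times a logarithm [15], or assume a Gaussian marginal [16, 17]. The new step here is to replace the dimension by $\varepsilon Q$, using only the early part of the learning curve.

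### 4.1 What the cut can carry

**Lemma 2.** *For any random vector $W$ jointly distributed with $(X,Y)$,*

$$
I(X;Y)-I(X;W)\le\mathbb E\big\langle z(X)-\mathbb E[z(X)\mid W],\,Y\big\rangle .
$$

*Proof.* Given $W$, draw $X'$ from the conditional law of $X$, independently of $(X,Y)$. The law $p'$ of $(X',Y)$ has the same two marginals as $p$. Functions of $x$ alone or $y$ alone therefore have the same mean under both laws, and

$$
0\le D(p'\Vert p)=I(X';Y)-I(X;Y)+\mathbb E\langle z(X)-z(X'),Y\rangle .
$$

Data processing gives $I(X';Y)\le I(X';W)=I(X;W)$. Also $\mathbb E[z(X')\mid W,Y]=\mathbb E[z(X)\mid W]$. ∎

The noise in $W$ is allowed to be correlated with $Y$. We will extract that noise from $Y$ itself.

### 4.2 Fair coins inside the answers

The next construction adapts Marton's sequential coupling [18].

**Lemma 3.** *For each $\mathcal S$, the pair $(X,Y)$ can be coupled with a uniform $\omega\in\{\pm1\}^d$ independent of $X$, in such a way that*

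$$
\kappa_{\mathcal S}:=\mathbb E\big|\mathbb E[Y\mid X,\omega]-c\,\omega\big|^2
$$

*has average at most $3Q\varepsilon$ over the sets $\mathcal S$ of size $k$.*

*Proof.* Draw independently $X$, $\omega$, and a uniformly random ordered list $\mathcal T$ of $k$ distinct questions outside $\mathcal S$.

Generate the answers on $\mathcal T$ in order. At question $q$, let $a_q$ be the conditional mean of $\sigma_q$ under $p$, given $X$ and the earlier answers on $\mathcal T$. Set $Y_q=\operatorname{sign}a_q$ with probability $|a_q|$, and $Y_q=\omega_q$ otherwise. As $\omega_q$ is a fresh fair sign, $Y_q$ has the correct conditional law.

Then draw all remaining answers from their joint law under $p$ given $(X,Y_{\mathcal T})$. For those questions, let $a_q$ be the conditional mean given $(X,Y_{\mathcal T})$. The pair $(X,Y)$ now has law $p$.

Since $\Pr(q\in\mathcal T\mid X,\omega)=c$,

$$
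\mathbb E[Y_q\mid X,\omega]-c\,\omega_q
=\mathbb E\big[a_q-\mathbf 1_{q\in\mathcal T}|a_q|\,\omega_q\bigm|X,\omega\big].
$$

The sign $\omega_q$ is independent of $(a_q,\mathcal T)$. Jensen's inequality therefore gives $\kappa_{\mathcal S}\le2\sum_q\mathbb Ea_q^2$.

Pinsker's inequality says $a^2\le2\ln2\,\big(1-h_2(\frac{1+a}2)\big)$. After averaging over $\mathcal S$ and $\mathcal T$, each prediction concerns a uniformly random fresh question, given a uniformly random set of at most $2k$ answers. Its mean entropy is at least $\gamma_{2k}\ge1-\varepsilon$. So the average of $\kappa_{\mathcal S}$ is at most $4\ln2\cdot d\varepsilon\le3Q\varepsilon$. ∎

### 4.3 From coins to Gaussian noise

Define $s\in(0,1)$ by $s^{-2}=2\ln(1/\varepsilon)$, and write $\mu(X)=\mathbb E[Y\mid X]$.

**Lemma 4.** *The pair $(X,Y)$ can be coupled with a standard Gaussian $\xi\in\mathbb R^d$ independent of $X$, so that*

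$$
\mathbb E[Y\mid X,\xi]=\mu(X)+cs\,\xi+\Delta,
$$

*where $\mathbb E|\mu(X)|^2\le\kappa_{\mathcal S}$ and $\mathcal E_{\mathcal S}:=\mathbb E|\Delta|^2\le2s^2(\kappa_{\mathcal S}+Q\varepsilon)$.*

*Proof.* Draw $\xi$ independently of $X$, and let $\zeta_q$ be $s\xi_q$ clipped to $[-1,1]$. Given $\xi$, draw independent signs $\omega_q$ with means $\zeta_q$. Then $\omega$ is uniform and independent of $X$. Draw $Y$ from its law given $(X,\omega)$ in Lemma 3.

Expand in the Walsh basis, with vector coefficients:

$$
\mathbb E[Y\mid X,\omega]-c\,\omega=\sum_{\mathcal V}f_{\mathcal V}(X)\prod_{q\in\mathcal V}\omega_q .
$$

Here $f_\emptyset=\mu$, and Parseval's identity gives $\sum_{\mathcal V}\mathbb E|f_{\mathcal V}(X)|^2=\kappa_{\mathcal S}$. This proves the bound on $\mu$.

Conditioning on $(X,\xi)$ replaces each $\omega_q$ by $\zeta_q$. Hence

$$
\Delta=\sum_{\mathcal V\ne\emptyset}f_{\mathcal V}(X)\prod_{q\in\mathcal V}\zeta_q+c\,(\zeta-s\xi).
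$$

The products are orthogonal, with second moments at most $s^{2|\mathcal V|}\le s^2$. The first term therefore has second moment at most $s^2\kappa_{\mathcal S}$. For the second term,

$$
\mathbb E(\zeta_q-s\xi_q)^2
=2s^2\int_0^\infty u^2\,\frac{e^{-(u+1/s)^2/2}}{\sqrt{2\pi}}\,du
\le s^2e^{-1/(2s^2)}=s^2\varepsilon .
$$

The inequality $|u+v|^2\le2|u|^2+2|v|^2$ finishes the proof. ∎

### 4.4 One scale at a time

*Proof of Theorem 2.* Fix $\mathcal S$ and drop it from the subscripts. Write $\xi=(\xi_0+\xi_1)/\sqrt2$, where $\xi_0,\xi_1$ are independent standard Gaussians and $\xi_0-\xi_1$ is independent of $(X,Y,\xi)$. Put $\rho=cs/\sqrt2$. For $\theta>0$, observe

$$
W_\theta=\big(\mu(X)+\rho\,\xi_0,\ \ \theta z(X)+\rho\,\xi_1\big).
$$

Adding a multiple of the field $z$ to the response it causes follows Minty's parametrization of monotone maps [19], which is also used in [15]. Abbreviate

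$$
z=z(X),\qquad\hat z=\mathbb E[z\mid W_\theta],\qquad v(\theta)=\mathbb E|z-\hat z|^2,\qquad i(\theta)=I(X;W_\theta).
$$

Formula (2), applied conditionally on the first component of $W_\theta$, gives

$$
i'(\theta)=\theta\,v(\theta)/\rho^2.\tag{5}
$$

**The estimate at one scale.** Let $U$ be the sum of the two components of $W_\theta$. By Lemma 4,

$$
\mathbb E[Y\mid X,\xi_0,\xi_1]=U-\theta z+\Delta .
$$

The residual $z-\hat z$ is a function of $(X,\xi_0,\xi_1)$. It is orthogonal to both $U$ and $\hat z$, since these are functions of $W_\theta$. Lemma 2 and Cauchy–Schwarz now give

$$
I(X;Y)-i(\theta)\le-\theta\,v(\theta)+\sqrt{v(\theta)\,\mathcal E}.\tag{6}
$$

This has two consequences. If $i(\theta)<I(X;Y)$, the right side is positive, so $v(\theta)\le\mathcal E/\theta^2$. And in every case the right side is at most $\mathcal E/(4\theta)$.

**Summing the scales.** Put $\theta_0=\varepsilon/(1+B)$ and $\Lambda=\ln(1/\theta_0)$. Let $\theta_1$ be the first point of $[\theta_0,1]$ where $i(\theta)\ge I(X;Y)$, or $1$ if there is none.

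On $[\theta_0,\theta_1)$, equation (5) gives $i'(\theta)\le\mathcal E/(\rho^2\theta)$. At the endpoint, $I(X;Y)\le i(\theta_1)+\mathcal E/4$ in either case. Therefore

$$
I(X;Y)\le i(\theta_0)+\frac{\mathcal E}{\rho^2}\Lambda+\frac{\mathcal E}4.\tag{7}
$$

**The starting scale.** The components of $W_{\theta_0}$ are independent given $X$. So $i(\theta_0)$ is at most the sum of their separate informations about $X$. The Gaussian channel bound gives at most $\kappa/(2\rho^2)$ for the first.

For the second, let $\lambda_a$ be the singular values of $J_{\mathcal S^c,\mathcal S}$, with orthonormal right singular vectors $w_a$. Put $m_a^2=\mathbb E\langle w_a,X\rangle^2$, so that $\sum_am_a^2=k$. Using $\ln(1+u^2)\le u$ for $u\ge0$, the information is at most

$$
\frac12\sum_a\ln\Big(1+\frac{\theta_0^2\lambda_a^2m_a^2}{\rho^2}\Big)
\le\frac{\theta_0}{2\rho}\sum_a\lambda_am_a
\le\frac{\theta_0}{2\rho}\|J\|_{\rm F}\sqrt k
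\le\frac{Q\varepsilon}{2\rho}.
$$

Inserting both bounds in (7),

$$
I(X;Y)\le\frac{\kappa}{2\rho^2}+\frac{Q\varepsilon}{2\rho}+\frac{\mathcal E}{\rho^2}\Lambda+\frac{\mathcal E}4 .\tag{8}
$$

**Averaging the cut.** By Lemmas 3 and 4, the averages of $\kappa$ and $\mathcal E$ over $\mathcal S$ are at most $3Q\varepsilon$ and $8s^2Q\varepsilon$. We also have $2\rho^2=c^2s^2$, $s^{-2}\le2\Lambda$ and $\Lambda\ge\ln2$. The four terms of (8) therefore average to at most $6$, $2$, $16$ and $3$ times $Q\varepsilon\Lambda/c^2$.

In bits, the average of $I(X;Y)$ is $G_k+G_{Q-k}-G_Q$. Since $c\ge k/Q$,

$$
G_k+G_{Q-k}-G_Q\le27\Big(\frac Qk\Big)^2Q\varepsilon\log_2\frac{1+B}\varepsilon .
$$

Monotonicity of the increments gives $G_k\ge k(1-\varepsilon)$ and $G_Q-G_{Q-k}\le k\gamma_{Q-k}$. The left side is thus at least $k(1-\gamma_{Q-k}-\varepsilon)$. Divide by $k$ and absorb the extra $\varepsilon$ into the constant. ∎

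> **Example 2.** The theorem can be read directly in leverage. Let $h=0$ and $k\le Q/4$, and suppose $\mathcal L_{2k}\le1+\varepsilon$. Equation (1), with $G_1=1$ and $G_{2k}\le2k$, gives $1-\gamma_{2k}\le\varepsilon$. Let $\varepsilon'$ be the bound in Theorem 2. If $\varepsilon'<1$, equation (1) gives
> $$
> \mathcal L_\ell\le1+\frac{\varepsilon'}{t(1-\varepsilon')},\qquad 0<t=\frac\ell Q\le1-\frac kQ .
> $$
> At fixed $k/Q$ and $B$, leverage close to one early in the run stays close to one through the bulk.

## 5. The step and the thermodynamic limit

### 5.1 The step at one half

*Proof of Theorem 3.* For the lower bound, suppose the error is at most $\varepsilon\le1/16$. Monotonicity gives

$$
\frac Q4(1-\gamma_{Q/4})\le\frac Q2-G_{Q/2}\le\varepsilon Q,
\qquad
\frac{3Q}8\gamma_{7Q/8}\le G_{7Q/8}-G_{Q/2}\le2\varepsilon Q .
$$

So $1-\gamma_{Q/4}\le4\varepsilon$ and $1-\gamma_{7Q/8}\ge\frac12$. Apply Theorem 2 with $k=Q/8$ and $4\varepsilon$ in place of $\varepsilon$:

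$$
\log_2\frac{1+B}{4\varepsilon}\ge\frac{2^{-17}}{\varepsilon}.
$$

For small enough $\varepsilon_0$, this implies $\log_2B\ge2^{-18}/\varepsilon$.

For the upper bound, put $b_0=\lceil23/\varepsilon\rceil$. If $Q\ge2b_0^3$, Theorem 1 applies. Otherwise use one block for the whole table, with $r=Q-1$ and $j=Q/2$.

An asked set of size $\ell$ contains $i=\ell$ or $i=\ell-1$ non-ghost questions. Hence $\min(\ell,Q/2)-\min(i,K)$ lies in $[0,1]$. For any integer $1\le k\le Q/2$, Lemma 1 with (3) and (4) gives

$$
\big|G_\ell-\min(\ell,Q/2)\big|\le18k+1,\qquad B\le6\sqrt Q\;2^{Q/k}.\tag{9}
$$

Choose $k=\lfloor\varepsilon Q/19\rfloor\ge\varepsilon Q/38$. The error is then at most $\varepsilon$, and $B\le6\sqrt{2b_0^3}\;2^{38/\varepsilon}=2^{O(1/\varepsilon)}$. ∎

> **Example 3.** Estimate (9) holds at every size, and $k=1$ gives the 19 bits announced in Section 1. By the lower bound, staying within any fixed number of bits of the step requires strength exponential in $Q$. If the strength is limited to a fixed positive power of $Q$, the best error for the step has order exactly $1/n$.

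### 5.2 The macroscopic curve

Apply Theorem 1 along any sequence $b_n\to\infty$ with $2b_n^3\le Q$. The linear interpolations of $G_\ell/Q$ are concave and converge uniformly to $g$. Their slopes therefore converge to $1-F(t)$ at every continuity point $t\in(0,1)$.

Since $G_1=1$, equation (1) gives, at those points and provided $F(0)<1$,

$$
\mathcal L_{\lfloor tQ\rfloor}\longrightarrow\frac{t+(1-t)F(t)}{\int_0^t(1-F(x))\,dx}=L_F(t).
$$

These are the curves that [1] obtains from polynomial degree.

Now suppose a sequence of pairwise priors has strength at most a constant $B$, and its profiles converge almost everywhere to $1-F$. Suppose also that $F(t)=O(t^\alpha)$ as $t\to0$, with $\alpha>3$.

For small fixed $\tau$ and large $Q$, monotonicity lets us apply Theorem 2 with $k=\lfloor\tau Q\rfloor$ and $\varepsilon=C\tau^\alpha$, where $C$ does not depend on $\tau$. At every point of convergence $t<1-\tau$,

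$$
F(t)\le28\,C\,\tau^{\alpha-3}\log_2\frac{1+B}{C\tau^\alpha}.
$$

Letting $\tau\to0$ forces $F=0$ on $[0,1)$. Thus bounded strength excludes every step inside $(0,1)$, and every $F(t)=t^r$ with $r\ge4$.

## 6. Discussion and Next Steps

### 6.1 Exact design

For macroscopic curves and one-bit answers, the shell-by-shell construction of [1] can stop at the second shell. Deeper correlators are still present, but the completion generates them. The problem of matching a prescribed finite sequence $G_0,\dots,G_Q$ exactly is not solved here. The constants in Theorem 3 are also far apart, and I do not know the best power of $Q/k$ in Theorem 2.

### 6.2 A third shell

The proof uses that the interaction across the cut is linear in $Y$, so conditional means carry all the needed information. With three-spin terms the interaction becomes quadratic in $Y$. It is open whether some fixed number of shells can approximate the step with strength polynomial in $1/\varepsilon$.

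### 6.3 Lower plateaus

Theorem 2 concerns a profile that stays near one bit. Does a long plateau at any height, followed by a drop, also require exponential couplings? Answers that are already nearly certain leave too little room for the Gaussian noise of Lemma 4, so the present argument does not cover that case.

## Appendix A. How precisely the shells must be chosen

The price can also be stated in the correlators themselves. Let $\chi^*$ list shells 1 and 2 of some prior $p^*$. For $\delta>0$, call a prior *admissible* if its list $\chi$ satisfies $|\chi-\chi^*|\le\delta\sqrt Q$ in Euclidean norm. The **$\delta$-completion** is the admissible prior of largest entropy.

**Proposition.** *The $\delta$-completion is pairwise, with strength at most $1/\delta$. If $p^*$ is the prior of Theorem 1 and $\delta\le4^{-b}/(96b^6)$, its $\delta$-completion has error at most $25/b$.*

Together with Theorem 3, this shows that a tolerance $\delta=2^{-\Theta(1/\varepsilon)}$ is necessary and sufficient to design the step at one half with small error $\varepsilon$, once $Q$ is large.

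*Proof.* Work in nats. Collect the $h_q$ and the $J_{qq'}$ with $q<q'$ in a vector $\vartheta$, with prior $p_\vartheta$ and partition function $\mathcal Z(\vartheta)$. Put

$$
\Phi(\vartheta)=\ln\mathcal Z(\vartheta)-\langle\vartheta,\chi^*\rangle+\delta\sqrt Q\,|\vartheta| .
$$

We have $\ln\mathcal Z(\vartheta)\ge\langle\vartheta,\chi^*\rangle$ and $\Phi(0)=Q\ln2$. So a minimizer exists, with $|\vartheta|\le\sqrt Q\ln2/\delta$. Its strength is at most $\sqrt2\ln2/\delta\le1/\delta$.

At the minimizer, stationarity gives $\chi(p_\vartheta)=\chi^*-\delta\sqrt Q\,u$, where $|u|\le1$ and $\langle u,\vartheta\rangle=|\vartheta|$. Thus $p_\vartheta$ is admissible and has entropy $\Phi(\vartheta)$. Every admissible $p$ has entropy

$$
\ln\mathcal Z(\vartheta)-\langle\vartheta,\chi(p)\rangle-D(p\Vert p_\vartheta)\le\Phi(\vartheta)-D(p\Vert p_\vartheta).
$$

Hence $p_\vartheta$ is the completion.

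For the second claim, let $p$ be the completion and $\vartheta^*$ the parameters of $p^*$. Since $H(p)\ge H(p^*)$,

$$
D(p\Vert p^*)=H(p^*)-H(p)+\langle\vartheta^*,\chi^*-\chi(p)\rangle\le6\cdot4^b\,\delta Q .
$$

Marton's transport inequality [20] states that if $p^*$ is a product of $N$ factors, then $p$ and $p^*$ can be coupled to differ in at most $\sqrt{N\,D(p\Vert p^*)}$ factors on average. Here $N\le2T$, and each factor has at most $r+1\le2b^2$ spins. The expected number of differing spins is therefore at most

$$
Q\sqrt{24\,b^2\,4^b\,\delta}\le\frac Q{2b^2}.
$$

The pattern of disagreements has entropy at most $Qh_2(1/(2b^2))\le2Q/b$ bits. Given that pattern, the two answer strings determine each other on every asked set. So each $G_\ell$ changes by at most $2Q/b$. ∎
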